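# Ellipsoidal Hessian Uncertainty in Three Parameters Can Force Arbitrarily Large Blocks in Exact Relaxations of Two-stage Multiobjective Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how small the semidefinite blocks can be in an exact relaxation of a robust two-stage convex quadratic multiobjective problem with affine decision rules. The Hessians may depend affinely on $r$ parameters ranging over an ellipsoid. A relaxation is called exact if a single feasible set reproduces the optimal values of all weighted sums. With $q$ first-stage variables, blocks of order $q+1$ always suffice. Order two suffices for $r=1$, and order three for $r=2$. Our main result is that for $r=3$ no order independent of $q$ suffices, whatever the number of blocks and auxiliary variables. Some problems with $r=3$ require order $\Omega(q^{1/7})$, and some with $r=4$ require order $\Omega(\sqrt{q/\log q})$. Their quadratic forms are singular in some scenarios. When $r$ grows linearly with $q$, relaxations with polynomially many blocks can require order $\Omega(q)$, even for a form with condition number at most three in the variables it involves. All these examples have one constraint, one wait-and-see variable and $q+2$ objectives.

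**Keywords** Multiobjective optimization · Two-stage program · Ellipsoidal uncertainty · Exact relaxation · Semidefinite extension degree

**Mathematics Subject Classification** 90C17 · 90C22 · 90C29 · 14P10

## 1 Introduction

Affine decision rules [2] turn many two-stage robust problems into conic programs. The cost of solving these programs depends strongly on the order of their semidefinite blocks, so it is useful to know when a large block can be traded for small ones.

Chuong, Yu, Liu, Eberhard and Li [6] obtained exact semidefinite programming (SDP) relaxations for robust two-stage quadratic multiobjective problems. Their relaxations contain a block of order $q+1$, where $q$ is the number of first-stage variables. For ellipsoidal uncertainty and separable functions, they removed this block and obtained second-order cone programming (SOCP) relaxations, which amount to blocks of order two. Their quadratic terms are certain. The SDP approach extends to uncertain quadratic terms, and even to SOS-convex polynomials [10]. We determine how far the removal of the large block extends with it.

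An *uncertain two-stage* quadratic multiobjective problem has the form

$$\min_{x,y}\Big\{\big(f_i(x,v)+(\theta_1^i)^\top y(v)\big)_{i=1}^m \;\Big|\; g_j(x,v)+(\theta_2^j)^\top y(v)\le 0,\ j=1,\dots,n\Big\}.\tag{UT}$$

Here $x\in\mathbb R^q$ is the first-stage variable, $y:V\to\mathbb R^p$ is the wait-and-see variable, and $\theta_1^i,\theta_2^j\in\mathbb R^p$ are fixed. The uncertainty set is an ellipsoid, which we normalize to

$$V:=\{v\in\mathbb R^r\mid \|v\|\le 1\}.$$

Each $f_i$ and $g_j$ is a function $x^\top Q(v)x+\xi(v)^\top x+\beta(v)$, where $Q,\xi,\beta$ are affine in $v$ and

$$Q(v)=Q_0+\sum_{l=1}^r v_lQ_l\succeq 0\quad\text{for all }v\in V.\tag{1}$$

We call such a $Q$ an *admissible pencil* of order $q$. The ellipsoidal model of [6] has $Q_1=\dots=Q_r=0$.

With the rule $y(v)=y^0+Yv$, the *robust counterpart* of (UT) is

$$\min_{(x,y^0,Y)\in\mathcal C}\big(\mathcal F_1(x,y^0,Y),\dots,\mathcal F_m(x,y^0,Y)\big).\tag{RT}$$

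Here $\mathcal F_i$ is the maximum of the $i$th objective over $V$, and $\mathcal C$ consists of the triples that satisfy the constraints for every $v\in V$. For $\alpha\in\mathbb R^m_+\setminus\{0\}$, let $(\mathrm P_\alpha)$ be the problem of minimizing $\sum_i\alpha_i\mathcal F_i$ over $\mathcal C$.

**Definition 1.1** (*Exact relaxations*) Let $\mathcal D$ be the solution set of finitely many linear matrix inequalities (LMIs) of order at most $d$, and let $\pi$ be an affine map into $\mathbb R^m$. The pair $(\mathcal D,\pi)$ is an *exact relaxation of order $d$* of (RT) if

$$\inf_{\omega\in\mathcal D}\alpha^\top\pi(\omega)=\inf(\mathrm P_\alpha)\quad\text{for all }\alpha\in\mathbb R^m_+\setminus\{0\},$$

where infinite values are allowed. Its *size* is the number of LMIs of order at least two.

As in the schemes of [6], the weights enter only through the objective. The pair $(\mathcal D,\pi)$ may depend on the problem data in any way. Auxiliary variables and linear constraints are not counted.

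Conic reformulations of uncertain convex quadratic constraints are studied in [8, 11]. On the side of lower bounds, Fawzi [7] showed that the $3\times3$ positive semidefinite cone cannot be represented with blocks of order two. Averkov [1] showed that the $d\times d$ cone needs order $d$; see also [12]. These results force large blocks when the uncertainty set itself needs them. An ellipsoid needs only order two, as do all closed convex semialgebraic sets in the plane [14] and all compact ones with smooth, strictly positively curved boundary [15]. We know of no earlier lower bound that grows with $q$ for a fixed ellipsoid.

Our first aim is to express the least block order through an invariant of the pencil. This gives order two for $r=1$ and the sharp order three for $r=2$. Our second and main aim is to prove that the sequence stops there: for $r=3$, the required order can grow like a power of $q$ (Theorem 3.1). Our third aim is to treat well-conditioned pencils with many parameters. Small blocks then exist, but exponentially many can be needed, even when their order is a small constant fraction of $q$ (Theorem 3.2). For comparison, Song and Parrilo [16] proved the bound $\exp(\Omega(\min\{\sqrt q,q/d\}))$ on the number of blocks of order $d$ for the $q\times q$ semidefinite cone. Their bound also covers approximations, but it is superpolynomial only for $d=o(q/\log q)$.

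Section 2 introduces the invariant and derives the upper bounds. Section 3 proves the lower bounds for pencils, and Sect. 4 transfers them to two-stage multiobjective problems. Section 5 gives conclusions and open questions.

## 2 Block Orders for Two-stage Multiobjective Problems

We first fix the notation. The real symmetric $k\times k$ matrices form the space $S^k$, with positive semidefinite cone $S^k_+$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

A *lift of order $d$* of a convex set $\mathcal K$ is a representation $\mathcal K=\pi(\mathcal D)$, where $\pi$ is affine and $\mathcal D$ is as in Definition 1.1. Its size is defined in the same way. The least possible $d$ is the semidefinite extension degree of [1]. Affine images, affine preimages and finite intersections preserve the existence of a lift of order $d$. Every second-order cone has a lift of order two [3]. We denote by $\mathcal K^\#$ the cone of affine functions that are nonnegative on $\mathcal K$.

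The following facts are standard (cf. [9, 14]). We include the proof to keep track of the size.

**Lemma 2.1** (Duality) *Let $\mathcal K\ne\emptyset$ have a lift of order $d$ and size at most $J$. The lift can be chosen, with LMIs $A_j(\omega)\succeq0$, so that $\psi\in\mathcal K^\#$ if and only if*

$$\psi(\pi(\omega))\equiv\gamma+\sum_j\operatorname{Tr}\big(W_jA_j(\omega)\big)\quad\text{for some }\gamma\ge0,\ W_j\succeq0.\tag{2}$$

*Moreover, $\mathcal K^\#$ and $\operatorname{cl}\mathcal K$ have lifts of order $d$ and size at most $J$.*

*Proof* Take $\omega_0$ in the relative interior of $\mathcal D$. Then $\ker A_j(\omega_0)\subset\ker A_j(\omega)$ throughout the affine hull of $\mathcal D$. Parametrize this affine hull, restrict each $A_j$ to the range of $A_j(\omega_0)$, and delete empty blocks. The resulting system is strictly feasible, so (2) follows from conic strong duality [3].

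Condition (2) is itself a lift of $\mathcal K^\#$. By separation, $\operatorname{cl}\mathcal K$ is the preimage of $(\mathcal K^\#)^\#$ under the affine map $z\mapsto(\psi\mapsto\psi(z))$. □

For an admissible pencil $Q$, put

$$\mathcal E(Q):=\{(x,t,u)\in\mathbb R^q\times\mathbb R\times\mathbb R^r\mid x^\top Q(v)x\le t+u^\top v\ \ \forall v\in V\}.$$

Every constraint of (RT), and every inequality $\mathcal F_i\le t_i$, defines an affine preimage of such a set. By (1), we have $(x,t,u)\in\mathcal E(Q)$ if and only if some $Z\in S^q$ satisfies

$$\begin{pmatrix}1&x^\top\\x&Z\end{pmatrix}\succeq0,\qquad \big\|\big(\operatorname{Tr}(Q_lZ)-u_l\big)_{l=1}^r\big\|\le t-\operatorname{Tr}(Q_0Z).\tag{3}$$

This is the construction of [6, Sect. 3], and it gives an exact relaxation of order $q+1$.

We also use the cone $\mathcal M(Q)$ of all $(\lambda_0,\lambda,\xi,\beta)\in\mathbb R\times\mathbb R^r\times\mathbb R^q\times\mathbb R$ such that

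$$\|\lambda\|\le\lambda_0,\qquad\begin{pmatrix}\sum_{l=0}^r\lambda_lQ_l&\xi/2\\ \xi^\top/2&\beta\end{pmatrix}\succeq0.$$

These are the counterparts, for one uncertain Hessian, of the multiplier conditions (5)–(6) in [6, Theorem 2.1].

**Definition 2.1** (*Width*) The *width* $w(Q)$ is the least $k\ge1$ for which there are finitely many matrices $B_1,\dots,B_N\in\mathbb R^{q\times k}$ with

$$Q(v)\in\Big\{\sum_{j=1}^NB_jP_jB_j^\top\;\Big|\;P_1,\dots,P_N\in S^k_+\Big\}\quad\text{for all }v\in V.\tag{4}$$

The matrices $P_j$ may depend on $v$ arbitrarily, whereas the $B_j$ are fixed. The proof of the next theorem combines slack factorization [9] with an expansion at a generic point, in the spirit of [13, 14].

**Theorem 2.1** (Block order and width) *Let $Q$ be admissible and let $d\ge2$. The following statements are equivalent.*

(i) *$\mathcal E(Q)$ has a lift of order $d$.*

(ii) *$w(Q)\le d-1$.*

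(iii) *$\mathcal M(Q)$ has a lift of order $d$.*

*If the lift in* (i) *has size $J$, then* (4) *holds with $k=d-1$ and $N\le dJ$.*

*Proof* (i)⇒(ii). Take the lift of Lemma 2.1, with blocks of orders $d_j\le d$. For each $x\in\mathbb R^q$, the point

$$z(x):=\big(x,\ x^\top Q_0x,\ (x^\top Q_lx)_{l=1}^r\big)$$

lies in $\mathcal E(Q)$. By semialgebraic choice [17, Chap. 6], there is a semialgebraic map $\omega(\cdot)$ into $\mathcal D$ with $\pi(\omega(x))=z(x)$. Put $U_j(x):=A_j(\omega(x))^{1/2}$. By $C^1$ cell decomposition [17, Chap. 7], there is an open ball on which each $U_j$ is differentiable and is either identically zero or nowhere zero. Fix $\bar x$ in this ball.

Let $v\in V$. The affine function

$$\psi(x,t,u):=t+u^\top v-2\bar x^\top Q(v)x+\bar x^\top Q(v)\bar x$$

is nonnegative on $\mathcal E(Q)$. Hence (2) gives $\gamma\ge0$ and $W_j\succeq0$, depending on $v$, such that

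$$(x-\bar x)^\top Q(v)(x-\bar x)=\gamma+\sum_j\|W_j^{1/2}U_j(x)\|_F^2\quad\text{for all }x.$$

At $x=\bar x$ we obtain $\gamma=0$ and $W_j^{1/2}U_j(\bar x)=0$. Put $x=\bar x+\rho a$, divide by $\rho^2$ and let $\rho\to0$. This yields

$$a^\top Q(v)a=\sum_j\|W_j^{1/2}\,DU_j(\bar x)[a]\|_F^2\quad\text{for all }a\in\mathbb R^q.\tag{5}$$

Blocks with $U_j(\bar x)=0$ vanish near $\bar x$ and contribute nothing to (5). For every other block, fix a nonzero column of $U_j(\bar x)$. The matrix $W_j$ annihilates this column, so $W_j=0$ if $d_j=1$.

If $d_j\ge2$, let the columns of $C_j\in\mathbb R^{d_j\times(d_j-1)}$ be an orthonormal basis of the orthogonal complement of that column. Then $W_j=C_jP_jC_j^\top$ with $P_j\succeq0$. Define $B_{ji}$ by

$$B_{ji}^\top a:=C_j^\top\,DU_j(\bar x)[a]\,e_i,\qquad i=1,\dots,d_j,$$

where $e_i$ is the $i$th unit vector. These matrices do not depend on $v$, and (5) reads $Q(v)=\sum_{j,i}B_{ji}P_jB_{ji}^\top$. Padding with zero columns proves (ii) and the last assertion.

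(ii)⇒(iii). Let (4) hold with $k\le d-1$. We claim that $(\lambda_0,\lambda,\xi,\beta)\in\mathcal M(Q)$ if and only if $\|\lambda\|\le\lambda_0$ and the following system is solvable:

$$\begin{pmatrix}P_j&\xi_j/2\\ \xi_j^\top/2&\beta_j\end{pmatrix}\succeq0\ \ \forall j,\qquad \sum_jB_jP_jB_j^\top=\sum_{l=0}^r\lambda_lQ_l,\qquad\sum_jB_j\xi_j=\xi,\qquad\sum_j\beta_j\le\beta.$$

Write $G:=\sum_{l=0}^r\lambda_lQ_l$. A solution expresses $x^\top Gx+\xi^\top x+\beta$ as a nonnegative constant plus nonnegative quadratics in the vectors $B_j^\top x$. This proves sufficiency.

Conversely, take a point of $\mathcal M(Q)$. Then $G$ is a nonnegative multiple of some $Q(v)$, so $G=\sum_jB_jP_jB_j^\top$ with $P_j\succeq0$. The nonnegative quadratic $x^\top Gx+\xi^\top x+\beta$ equals $(x-\bar x)^\top G(x-\bar x)+\gamma$ for some $\bar x$ and $\gamma\ge0$. It suffices to take $\xi_j:=-2P_jB_j^\top\bar x$ and $\beta_j:=\bar x^\top B_jP_jB_j^\top\bar x$.

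(iii)⇒(i). A point $(x,t,u)$ lies in $\mathcal E(Q)$ if and only if

$$\lambda_0t+\lambda^\top u+\xi^\top x+\beta\ge0\quad\text{for all }(\lambda_0,\lambda,\xi,\beta)\in\mathcal M(Q).$$

Necessity follows from $\lambda_0t+\lambda^\top u\ge x^\top Gx$. For sufficiency, test with $(1,v,-2Q(v)x,x^\top Q(v)x)$. Thus $\mathcal E(Q)$ is an affine preimage of $\mathcal M(Q)^\#$, and Lemma 2.1 applies. □

**Corollary 2.1** (Relaxations with small blocks)

(i) **(Order two)** *An admissible pencil has width one if it is constant, if it is positive definite on $V$, or if $r=1$. If every pencil of* (RT) *has width one, then* (RT) *has an exact relaxation of order two.*

(ii) **(Order three)** *If $r=2$, every admissible pencil has width at most two, and* (RT) *has an exact relaxation of order three.*

*Proof* Suppose that all pencils have width at most $d-1$. Theorem 2.1 gives a lift of order $d$ of

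$$\{(x,y^0,Y,t)\mid(x,y^0,Y)\in\mathcal C,\ \mathcal F_i(x,y^0,Y)\le t_i\ \forall i\}.$$

Projection onto $t$ is an exact relaxation. It remains to bound the widths.

(i) In each case, $Q(V)$ lies in the convex hull of finitely many positive semidefinite matrices. In the positive definite case, this follows by covering the compact set $Q(V)$ with the interiors of finitely many simplices contained in $S^q_+$. Splitting these matrices into rank-one terms gives (4) with $k=1$.

(ii) The biquadratic form $x^\top\big((a^2+b^2)Q_0+(a^2-b^2)Q_1+2abQ_2\big)x$ is nonnegative. By Calderón's theorem [5], a nonnegative biquadratic form on $\mathbb R^2\times\mathbb R^q$ is a sum of squares of bilinear forms. Write these squares as $\big((a,b)B_j^\top x\big)^2$ with $B_j\in\mathbb R^{q\times2}$. Then (4) holds with $k=2$ on the unit circle, and hence on $V$ by convexity. □

The next example, a form of Fawzi's obstruction [7], shows that the width bound in (ii) is attained.

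**Example 2.1** (Two uncertain parameters) Let

$$Q(v):=\begin{pmatrix}1+v_1&v_2\\v_2&1-v_1\end{pmatrix}.$$

On the unit circle, $Q(v)$ has rank one and its range runs through all lines of $\mathbb R^2$. If (4) held with $k=1$, each of these lines would be spanned by one of finitely many vectors $B_j$. Hence $w(Q)=2$.

## 3 Forcing Large Semidefinite Blocks

This section constructs admissible pencils for which (4) is impossible with small $k$, or possible only with very large $N$.

**Three and Four Uncertain Parameters.** The cone over the three-dimensional ball is the cone of Hermitian positive semidefinite $2\times2$ matrices. Woronowicz [19] showed that positive maps on this cone need not be decomposable, so the sum-of-squares proof of Corollary 2.1(ii) does not extend. This failure leaves room for a bounded width, since (4) allows arbitrary functions $P_j(v)$. The next theorem excludes that possibility.

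**Theorem 3.1** (Unbounded width over a fixed ellipsoid) *Let $k\ge1$ be an integer.*

(i) **(Three parameters)** *For $r=3$, there is an admissible pencil of order $q\le(11k)^7$ with $w(Q)>k$.*

(ii) **(Four parameters)** *For $r=4$, there is an admissible pencil of order $q\le432k^2\log_2(24k)$ with $w(Q)>k$.*

We use a sparse family of monomials whose pairwise products span a much larger space. A quadratic form in these monomials can be the square of a polynomial that is far from their span. This is related to the gap between nonnegative forms and sums of squares on varieties [4]. The following lemma places such a square inside an admissible pencil so that every decomposition (4) must reveal its square root.

For a word $\sigma$ in the letters $1,\dots,s$, let $\mu_\sigma(\zeta)$ be the product of the corresponding coordinates of $\zeta\in\mathbb R^s$. Let $\Lambda$ be a nonempty set of words of common length $\nu\ge1$. Let $\mathcal P$ be the set of their prefixes, including the empty word $\varnothing$ and the words themselves. Put

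$$\mathcal T:=\{\varnothing\}\cup\{\sigma l\mid\sigma\in\mathcal P,\ l=1,\dots,s\}.$$

Then $\mathcal P\subset\mathcal T$ and $|\mathcal T|=1+s|\mathcal P|$.

**Lemma 3.1** (Hiding a square in a pencil) *Let $h:\mathbb R^s\to\mathbb R^c$ be a nonzero homogeneous polynomial map of degree $\nu$. Assume that every monomial occurring in $hh^\top$ equals $\mu_\tau\mu_{\tau'}$ for some $\tau,\tau'\in\Lambda$. Then there is an admissible pencil $Q$, with $r=s+1$ and $q=c|\mathcal T|$, that has the following property.*

*If $w(Q)\le k$, then there are a matrix polynomial*

$$H(\zeta)=\sum_{\sigma\in\mathcal T}\mu_\sigma(\zeta)H_\sigma,\qquad H_\sigma\in\mathbb R^{c\times k},\tag{6}$$

*and a nonzero homogeneous polynomial $\chi$ such that*

$$\lim_{\rho\downarrow0}\operatorname{dist}\big(h(\zeta),\operatorname{range}H(\rho\zeta)\big)=0\quad\text{whenever }\chi(\zeta)\ne0.\tag{7}$$

*Proof* *Step 1: Construction.* Write $x=(x_\sigma)_{\sigma\in\mathcal T}$ with $x_\sigma\in\mathbb R^c$, and put $x_\Lambda:=(x_\tau)_{\tau\in\Lambda}$. Define $L(\zeta):\mathbb R^c\to\mathbb R^q$ by $(L(\zeta)z)_\sigma:=\mu_\sigma(\zeta)z$. The assumption on $hh^\top$ gives a symmetric matrix $S\ne0$ such that

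$$(L(\zeta)z)_\Lambda^\top\,S\,(L(\zeta)z)_\Lambda=(h(\zeta)^\top z)^2\quad\text{for all }\zeta,z.\tag{8}$$

Put $C:=\sqrt{\nu|\Lambda|}\ge1$ and $\eta:=1/(2C^2\|S\|)$, and define

$$\Phi_\zeta(x):=\sum_{\sigma\in\mathcal P}\sum_{l=1}^s\|x_{\sigma l}-\zeta_lx_\sigma\|^2+\|\zeta\|^2\Big(\sum_{\tau\in\Lambda}\sum_{l=1}^s\|x_{\tau l}\|^2+\eta\,x_\Lambda^\top Sx_\Lambda\Big).\tag{9}$$

The part of (9) that is quadratic in $\zeta$ is a multiple of $\|\zeta\|^2$. Thus, with $r=s+1$, there are symmetric matrices $R_0,\dots,R_r$ such that

$$\Phi_\zeta(x)=x^\top\Big(R_0+\sum_{l=1}^s\zeta_lR_l+\|\zeta\|^2R_r\Big)x.$$

Set

$$Q(v):=\frac12\Big((1+v_r)R_0+\sum_{l=1}^sv_lR_l+(1-v_r)R_r\Big),\qquad v(\zeta):=\frac{(2\zeta,\,1-\|\zeta\|^2)}{1+\|\zeta\|^2}.$$

Then

$$\Phi_\zeta(x)=(1+\|\zeta\|^2)\,x^\top Q(v(\zeta))x.\tag{10}$$

The points $v(\zeta)$ are dense in the unit sphere. By continuity and convexity, $Q$ is admissible once we show that $\Phi_\zeta\ge0$ for all $\zeta$.

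*Step 2: Nonnegativity.* Put

$$t:=\|\zeta\|^2,\qquad X:=\|x_\Lambda\|,\qquad e:=\Big(\sum_{\sigma\in\mathcal P\setminus\Lambda}\sum_l\|x_{\sigma l}-\zeta_lx_\sigma\|^2\Big)^{1/2}.$$

We apply the inequality $\|b-a\|^2+t\|b\|^2\ge t\|a\|^2/(1+t)$ with $b=x_{\tau l}$ and $a=\zeta_lx_\tau$. Summing over $\tau$ and $l$ gives

$$\Phi_\zeta(x)\ge e^2+\frac{t^2}{1+t}X^2+\eta t\,x_\Lambda^\top Sx_\Lambda.\tag{11}$$

If $t\ge1$, the right-hand side is at least $tX^2(\tfrac12-\eta\|S\|)\ge0$.

Let $t\le1$, and put $\Delta:=x_\Lambda-(L(\zeta)x_\varnothing)_\Lambda$. Telescoping along $\tau$ expresses $\Delta_\tau$ as a sum of $\nu$ distinct residuals counted in $e$. Each residual is multiplied by a monomial of absolute value at most one. Hence $\|\Delta_\tau\|\le\sqrt\nu\,e$, and so $\|\Delta\|\le Ce$.

By (8), we have $(x_\Lambda-\Delta)^\top S(x_\Lambda-\Delta)\ge0$. It follows that

$$\eta\,x_\Lambda^\top Sx_\Lambda\ge-\eta\|S\|(2CeX+C^2e^2)\ge-eX-\tfrac12e^2.$$

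Substituting in (11) and using $t\le1$, we obtain

$$\Phi_\zeta(x)\ge\tfrac12e^2+\tfrac12t^2X^2-teX=\tfrac12(e-tX)^2\ge0.$$

*Step 3: Recovering $h$ from a decomposition.* Suppose that (4) holds. The matrices $H_j(\zeta):=L(\zeta)^\top B_j$ have the form (6). Fix $\zeta$ with $h(\zeta)\ne0$, and let $\rho>0$. The first sum in $\Phi_{\rho\zeta}$ vanishes at $x=L(\rho\zeta)z$. Therefore

$$\Phi_{\rho\zeta}(L(\rho\zeta)z)=\eta\rho^{2\nu+2}\|\zeta\|^2\Big((h(\zeta)^\top z)^2+\rho^2\kappa\|z\|^2\Big),$$

where $\kappa:=\eta^{-1}\|\zeta\|^2\sum_{\tau\in\Lambda}\mu_\tau(\zeta)^2$ does not depend on $\rho$. Use (10) and (4), and split each $P_j$ into $k$ terms of rank at most one. We obtain

$$h(\zeta)h(\zeta)^\top+\rho^2\kappa I_c=\sum_{i=1}^{Nk}b_ib_i^\top,\tag{12}$$

where each $b_i$ lies in the range of some $H_j(\rho\zeta)$.

Write $b_i=t_ih(\zeta)+b_i'$ with $b_i'\perp h(\zeta)$. Testing (12) with $h(\zeta)$ gives $\sum_it_i^2\ge1$. Testing it with $b_i'$ gives $\|b_i'\|^2\le\rho^2\kappa$. Choose $i$ with $t_i^2\ge1/(Nk)$. The nonzero vector $b_i/t_i$ shows that

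$$\min_j\operatorname{dist}\big(h(\zeta),\operatorname{range}H_j(\rho\zeta)\big)\le\rho\sqrt{Nk\kappa}.\tag{13}$$

Here and below, $j$ runs over the indices with $H_j\not\equiv0$.

*Step 4: Selecting one index.* For each $j$, choose a maximal set of columns of $H_j$ that are linearly independent over the field $\mathbb R(\zeta)$. Let $\Pi_j(\zeta)$ be their exterior product, and let $\Pi_j^0$ be its nonzero homogeneous part of lowest degree.

If $\Pi_j^0(\zeta)\ne0$, then for small $\rho>0$ the chosen columns form a basis of the range of $H_j(\rho\zeta)$. Consequently,

$$\operatorname{dist}\big(h(\zeta),\operatorname{range}H_j(\rho\zeta)\big)=\frac{\|h(\zeta)\wedge\Pi_j(\rho\zeta)\|}{\|\Pi_j(\rho\zeta)\|}\ \longrightarrow\ \frac{\|h(\zeta)\wedge\Pi^0_j(\zeta)\|}{\|\Pi^0_j(\zeta)\|}\quad\text{as }\rho\downarrow0.\tag{14}$$

By (13) and (14), the polynomial $\prod_j\|h\wedge\Pi_j^0\|^2$ vanishes on the dense set where $h$ and all the $\Pi_j^0$ are nonzero. Hence one factor vanishes identically. For that index, (14) proves (7) with $H:=H_j$ and $\chi:=\|\Pi_j^0\|^2$. □

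*Proof of Theorem 3.1* We choose $h$ so that (7) fails. To do this, we count parameters on a finite grid, where the number of monomials in (6) no longer matters.

Put $c:=3k$ and $M_1:=6k$. Let $\Gamma$ be a finite set of nonnegative integers and let $M_2>3k|\Gamma|$ be an integer. Both are specified below. Define

$$a_i:=2^{-i}\quad(i=1,\dots,M_1),\qquad b_j:=2^{jM_1}\quad(j=1,\dots,M_2).$$

The $M_1M_2$ ratios $b_j/a_i$ are distinct. Let $\mathcal Z\subset(\mathbb R^c)^{M_1\times M_2}$ be the set of arrays of the form

$$z_{ij}=\Big(\sum_{e\in\Gamma}b_j^{\,e}F_{ei}+G_j+a_iG'_j\Big)\gamma_{ij},\tag{15}$$

with arbitrary $F_{ei},G_j,G_j'\in\mathbb R^{c\times k}$ and $\gamma_{ij}\in\mathbb R^k$. This set is a polynomial image of a space of dimension

$$ck|\Gamma|M_1+2ckM_2+kM_1M_2<cM_1M_2.$$

Indeed, the first term is less than $cM_1M_2/3$, and each of the other two equals $cM_1M_2/3$. The coordinates in (15) therefore satisfy a nontrivial polynomial equation, so $\mathcal Z$ is not dense. Fix an array $z^*\notin\operatorname{cl}\mathcal Z$. It is nonzero because $0\in\mathcal Z$.

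For $\lambda\in\mathbb R^2$, put

$$\zeta^{ij}(\lambda):=\begin{cases}(\lambda_1a_i,\ \lambda_2b_j)&\text{if }s=2,\\(\lambda_1a_i,\ \lambda_2b_j,\ 1)&\text{if }s=3.\end{cases}$$

Suppose that $\Lambda$ and $h$ satisfy the assumptions of Lemma 3.1 and the following two conditions.

(A) In every $\mu_\sigma$ with $\sigma\in\mathcal T$, the exponent of $\zeta_1$ is at most one or the exponent of $\zeta_2$ belongs to $\Gamma$.

(B) $h(\zeta^{ij}(1,1))=z^*_{ij}$ for all $i,j$.

We claim that the pencil of Lemma 3.1 then has $w(Q)>k$. Otherwise, take $H$ and $\chi$ as in (6)–(7). Each $\chi(\zeta^{ij}(\lambda))$ is a nonzero polynomial in $\lambda$, where for $s=3$ we use the homogeneity of $\chi$. Hence these values are all nonzero for a dense set of $\lambda$.

Fix such a $\lambda$ and let $\rho>0$. By (A), each array $\mu_\sigma(\rho\zeta^{ij}(\lambda))$ has one of the forms $b_j^{\,e}\phi_i$ with $e\in\Gamma$, $\phi_j$, or $a_i\phi_j$. Thus $H(\rho\zeta^{ij}(\lambda))$ has the form of the matrix in parentheses in (15).

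It follows that the orthogonal projections of the vectors $h(\zeta^{ij}(\lambda))$ onto the ranges of these matrices form an array in $\mathcal Z$. Letting $\rho\downarrow0$ and using (7), we find that $\big(h(\zeta^{ij}(\lambda))\big)_{ij}\in\operatorname{cl}\mathcal Z$. Letting $\lambda\to(1,1)$ then gives $z^*\in\operatorname{cl}\mathcal Z$, a contradiction. This proves the claim, and it remains to choose the data.

(i) Let $s=2$, $K:=108k^2$ and $\nu:=K^2$. Put

$$\Gamma_0:=\{0,1,\dots,K-1\}\cup\{K,2K,\dots,(K-1)K\},\qquad\Gamma:=\Gamma_0\cup(\Gamma_0+1).$$

Since $|\Gamma|<3K$, we may take $M_2:=9kK$. Then $M_1M_2=K^2/2$.

For each $e\in\Gamma_0$, let $\Lambda$ contain the word consisting of $e$ letters 2 followed by $\nu-e$ letters 1. A prefix of such a word either contains no letter 1 or contains exactly $e$ letters 2. Appending one more letter gives a monomial allowed by (A), so (A) holds.

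Because the ratios $b_j/a_i$ are distinct, univariate interpolation gives

$$h(\zeta)=\sum_{0\le e<K^2/2}h_e\,\zeta_1^{\nu-e}\zeta_2^e,\qquad h_e\in\mathbb R^c,$$

satisfying (B). The exponent of $\zeta_2$ in a monomial of $hh^\top$ is less than $K^2$. Division by $K$ with remainder writes it as a sum of two elements of $\Gamma_0$, so Lemma 3.1 applies.

Finally, $|\mathcal P|\le1+(2K-1)K^2$, which gives $|\mathcal T|\le4K^3$ and

$$q\le12\cdot108^3k^7\le(11k)^7.$$

(ii) Let $s=3$, $\Gamma:=\{0,1\}$ and $M_2:=6k+1$. Choose the integer $\ell$ with $12k<2^\ell\le24k$, and put $\nu:=2^\ell-1$.

Consider words made of $\ell$ consecutive segments of lengths $2^{\ell-1},\dots,2,1$, where each segment repeats a single letter. Let $\Lambda$ consist of all such words over $\{1,3\}$ and all such words over $\{2,3\}$. Every prefix omits the letter 1 or the letter 2, so (A) holds. By binary expansion, the monomials of $\Lambda$ are exactly

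$$\zeta_1^e\zeta_3^{\nu-e}\quad\text{and}\quad\zeta_2^e\zeta_3^{\nu-e},\qquad e=0,\dots,\nu.$$

Interpolate $z^*$ on the grid $(a_i,b_j)$ by a polynomial map of degree at most $6k$ in each of $\zeta_1$ and $\zeta_2$. Homogenize it to degree $\nu\ge12k$ using $\zeta_3$. The result $h$ satisfies (B). Each monomial of $hh^\top$ equals $(\zeta_1^e\zeta_3^{\nu-e})(\zeta_2^{e'}\zeta_3^{\nu-e'})$ with $e,e'\le12k$, so Lemma 3.1 applies.

In each of the two families, the $i$th segment contributes $2^i\cdot2^{\ell-i}=2^\ell$ prefixes. The families share the $\nu$ nonempty prefixes consisting only of the letter 3. Hence $|\mathcal P|=1+2\ell2^\ell-\nu$ and $|\mathcal T|\le6\ell2^\ell$. This gives

$$q\le18k\,\ell\,2^\ell\le432k^2\log_2(24k).\qquad\square$$

**Well-conditioned Pencils.** By Corollary 2.1(i), the pencils of Theorem 3.1 must be singular somewhere on $V$. Positive definite pencils have lifts of order two, but these lifts can be very large. The final counting step below is similar to that for subspace approximations in [16, Theorem 1]. Theorem 2.1 makes it applicable to all lifts.

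**Theorem 3.2** (Exponentially many blocks) *For every $q\ge2$, there is a pencil with $r=q$ and $\frac12I_q\preceq Q(v)\preceq\frac32I_q$ on $V$ such that every lift of $\mathcal E(Q)$ of order $d\ge2$ has size*

$$J\ge\frac1{3200}\exp(c_0q-3d),\qquad c_0:=10^{-8}.$$

*Proof* We use the following standard facts [18].

- For independent uniform signs $\epsilon_i$, one has $\Pr(|\sum_ia_i\epsilon_i|\ge t)\le2\exp(-t^2/(2\|a\|^2))$.
- The unit sphere of $\mathbb R^k$ has a $\frac14$-net with at most $9^k$ points and a $\frac12$-net with at most $5^k$ points.
- The maximum modulus of a quadratic form on the sphere is at most twice its maximum modulus on the first net. The same holds for a seminorm and the second net.

Let $T_1,\dots,T_q\in S^q$ have zero diagonal and independent uniform signs above the diagonal. For unit vectors $v$ and $x$, the number $\sum_lv_lx^\top T_lx$ is a signed sum whose squared coefficients add up to at most two. Its modulus exceeds $5\sqrt q$ with probability at most $2e^{-25q/4}$. Since $2\cdot45^qe^{-25q/4}<1$, we can fix the signs so that

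$$T(v):=\frac1{20\sqrt q}\sum_{l=1}^qv_lT_l\quad\text{satisfies}\quad\|T(v)\|\le\|v\|\ \text{ for all }v.$$

Put $Q(v):=I_q+\frac12T(v)$ and $\delta:=1/3200$.

Now choose $v$ uniformly in $\{\pm q^{-1/2}\}^q$. The quantity $\operatorname{Tr}T(v)^2$ is at most $q$ and has mean $(q-1)/400\ge q/800$. It is therefore at least $q/1600$ with probability at least $1/1600$. As $\operatorname{Tr}T(v)=0$, on this event we have

$$\operatorname{Tr}\big((T(v)-\delta I_q)Q(v)\big)\ge0.\tag{16}$$

By Theorem 2.1, a lift of order $d$ and size $J$ gives at most $dJ$ fixed subspaces of dimension at most $d-1$ with the following property: every $Q(v)$ is a sum of matrices $bb^\top$ with $b$ in their union. Whenever (16) holds, one of these subspaces contains a unit vector $b$ with $b^\top T(v)b\ge\delta$. Then $|a^\top T(v)a|\ge\delta/2$ for some point $a$ of a fixed $\frac14$-net of the unit sphere of that subspace.

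For a fixed unit vector $a$, the functional $v\mapsto a^\top T(v)a$ has norm at most one. The last inequality thus has probability at most $2e^{-q\delta^2/8}$. A union bound yields

$$\frac1{1600}\le dJ\cdot9^{d-1}\cdot2e^{-q\delta^2/8}.$$

The assertion follows from $d\,9^{d-1}\le e^{3d}$ and $\delta^2/8\ge c_0$. □

## 4 Two-stage Examples without Small Exact Relaxations

We now transfer the lower bounds from pencils to the weighted-sum values of a multiobjective problem.

### 4.1 An Example Built from a Pencil

Let $Q$ be an admissible pencil of order $q$. Take the first-stage variable $z=(x,u)\in\mathbb R^{q+r}$ and a scalar rule $y(v)=y^0+Yv$. With $\mathbf 1$ denoting the vector of ones, consider

$$\begin{aligned}\min_{z,y^0,Y}\ &\Big(\max_{v\in V}\{y(v)-u^\top v\},\ z_1,\dots,z_{q+r},\ -\mathbf 1^\top z\Big)\\ \text{s.t. }\ &x^\top Q(v)x-y(v)\le0\quad\forall v\in V.\end{aligned}\tag{R$_Q$}$$

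This is an instance of (RT) with one constraint, one wait-and-see variable, $q+r$ first-stage variables and $q+r+2$ objectives. The choice $x=0$, $y\equiv1$ is a Slater point.

**Proposition 4.1** (From relaxations to lifts) *If $(\mathrm R_Q)$ has an exact relaxation of order $d$ and size $J$, then $\mathcal E(Q)$ has a lift of order $d$ and size at most $J$.*

*Proof* Put $\varphi(z):=\max_{v\in V}\{x^\top Q(v)x-u^\top v\}$. This function is finite and convex. Up to the order of coordinates, its epigraph is $\mathcal E(Q)$.

For fixed $z$, the least feasible value of the first objective is $\varphi(z)$. It is attained by the affine rule $y(v)=x^\top Q(v)x$. The sum of the set of objective vectors and $\mathbb R^m_+$ is therefore

$$\mathcal U=\{(t,a,b)\mid\exists z:\ \varphi(z)\le t,\ z\le a,\ -\mathbf 1^\top z\le b\}.$$

This set is convex. It is closed because the last two conditions keep $z$ bounded when $(a,b)$ is bounded.

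Let $(\mathcal D,\pi)$ be an exact relaxation, and put $\mathcal K:=\pi(\mathcal D)+\mathbb R^m_+$. This set is nonempty, since $(\mathrm R_Q)$ is feasible. Every linear functional has the same infimum on $\mathcal K$ and on $\mathcal U$. For nonnegative coefficients this is exactness, and otherwise both infima are $-\infty$. Hence $\operatorname{cl}\mathcal K=\mathcal U$, and Lemma 2.1 gives a lift of $\mathcal U$ of order $d$ and size at most $J$.

On the hyperplane $b+\mathbf 1^\top a=0$, the conditions defining $\mathcal U$ force $z=a$. This section of $\mathcal U$ is affinely isomorphic to the epigraph of $\varphi$. □

### 4.2 The Threshold at Three Parameters

**Corollary 4.1** (Block orders of exact relaxations) *Let $d(q,r)$ be the least $d\ge2$ such that every problem* (RT) *with $q$ first-stage variables, $r$ uncertain parameters and arbitrary $m,n,p$ has an exact relaxation of order $d$. Then $d(q,r)\le q+1$, and the following statements hold.*

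(i) *$d(q,1)=2$ for all $q$, and $d(q,2)=3$ for $q\ge4$.*

(ii) *$d(q,3)=\Omega(q^{1/7})$ as $q\to\infty$.*

(iii) *For each fixed $r\ge4$, $d(q,r)=\Omega\big(\sqrt{q/\log q}\big)$ as $q\to\infty$.*

(iv) *For every even $q\ge4$, there is a problem with $r=q/2$ for which every exact relaxation of order $d\ge2$ has size at least $\exp(c_0q/2-3d)/3200$. Its only quadratic term has condition number at most three in the $q/2$ variables it involves.*

*Proof* The upper bounds follow from (3) and Corollary 2.1.

By Proposition 4.1 and Theorem 2.1, if $w(Q)>k$, then $(\mathrm R_Q)$ has no exact relaxation of order $k+1$. Appending zero rows and columns to $Q$ cannot decrease its width, since the added rows can be deleted from the $B_j$ in (4). Adding unused uncertain parameters does not change $Q(V)$. The lower bounds in (i)–(iii) now follow from Example 2.1 and Theorem 3.1.

Statement (iv) follows from Proposition 4.1 and Theorem 3.2, applied with a pencil of order $q/2$. □

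## 5 Conclusions with Open Questions

Under ellipsoidal uncertainty, the SDP and SOCP schemes of [6] behave differently once the Hessians become uncertain. The SDP scheme remains exact. Its large block can always be replaced by blocks of a fixed order if and only if there are at most two uncertain parameters. When the number of parameters grows linearly with $q$, the order $q+1$ is optimal up to a constant factor, in the worst case, among exact relaxations of polynomial size.

Our lower bounds concern exact relaxations that serve all weights, and they do not address approximate schemes. The examples use a number of objectives that grows with $q$. The polynomial map in Theorem 3.1 is obtained by a dimension count, so an explicit choice would be of interest. The true growth of $d(q,r)$ for fixed $r\ge3$ also remains open. In particular, we do not know whether it can be linear in $q$.
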